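\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Short Proof of the Regularized Least Squares Bounds for Quadratic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Rodrigues, Yetman Van Egmond and Amiri Fard, which uses regularized least squares to bound the optimal training cost of a quadratic neural network and that of its nuclear norm relaxation.
The bound on the training cost is obtained by adding up the $2\times2$ principal minors of a positive semidefinite matrix and applying the triangle inequality.
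No condition on the coefficients of the activation function is needed.
The same computation improves the regularization constant in that bound from $1/4$ to $1/2$.
An identification example with two data points shows that $1/2$ is best possible.
\end{abstract}

\section{Introduction}
Training a neural network is usually a nonconvex problem whose optimal value is hard to certify.
Two-layer quadratic neural networks (QNNs) are an exception, because Bartan and Pilanci \cite{BP} showed that their training with a $1$-norm penalty has the same optimal value as a semidefinite program.
For the case with no penalty, Rodrigues \cite{R23} reduced this program to least squares, assuming that the activation $az^2+bz+c$ satisfies
\begin{equation}\label{abc}
a>0,\qquad c>0,\qquad b^2-4ac\ge0.
\end{equation}
Reference \cite{YR} carried this reduction over to convolutional networks.
More recently, Rodrigues, Yetman Van Egmond and Amiri Fard \cite{RYA} treated the case with a penalty.
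Their main result \cite[Theorem 4.1]{RYA} gives closed-form lower and upper bounds for a nuclear norm relaxation of the training problem and, under (\ref{abc}), a closed-form lower bound for the training problem itself.

Most of the work in \cite{RYA}, which contains the only proof known to us, goes into the last of these bounds.
The quadratic coefficients of the network are controlled by describing, in an eigenbasis, all the ways of writing a symmetric matrix as a difference of positive semidefinite (PSD) matrices.
The linear coefficients are controlled separately by a generalized Schur complement, with one case for zero trace and one for nonzero trace.
The two estimates are then averaged into an intermediate optimization problem, which is in turn compared with least squares \cite[Lemma 3.2 and Theorem 3.3]{RYA}.
Tightness without regularization rests on a further decomposition lemma with two cases \cite[Lemma 3.1]{RYA}.

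The present paper starts from the observation that the least squares penalty is a sum of squares of matrix entries, so it can be compared with the training penalty entry by entry.
The contributions are:
\begin{enumerate}
\item a proof of the lower bound on the training cost in which one line, inequality (\ref{minors}), replaces the eigenbasis analysis, the Schur complement and the intermediate problem,
\item a proof of tightness without regularization that has no cases,
\item a stronger statement at no extra cost, in which (\ref{abc}) is dropped and the constant $1/4$ is replaced by the optimal constant $1/2$.
\end{enumerate}
The tools are classical.
Adding up $2\times2$ minors is a familiar way to show that the Frobenius norm of a PSD matrix is at most its trace (see \cite[Section 7.1]{HJ} for the properties of these minors), and tightness comes from the standard fact that a convex cone with an interior point generates the whole space.
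The least squares parametrization is that of \cite{R23,RYA}.
The two bounds on the relaxation already have short proofs in \cite{RYA}, and we keep the norm comparisons used there.

Section \ref{qnn} sets up the optimization problems.
Section \ref{bounds} proves two lemmas, from which section \ref{ls} derives the theorem.
Section \ref{example} shows that the new constant is optimal.

\section{Quadratic Neural Networks}\label{qnn}
Fix inputs $x_1,\ldots,x_N\in\R^n$, a vector of labels $y\in\R^N$, a regularization coefficient $\beta\ge0$, and an activation $\sigma(z)=az^2+bz+c$ with arbitrary real coefficients.
As in \cite[Theorem 4.1]{RYA}, there is one output and the loss is the $2$-norm.
A two-layer QNN predicts $\hat y_i=\sum_j\alpha_j\sigma(x_i^Tw^j)$, where $\|w^j\|_2=1$, and its training cost is $\|y-\hat y\|_2+\beta\sum_j|\alpha_j|$.

The convex formulation is written in terms of matrices of the form
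\begin{equation}\label{form}
Z=\begin{bmatrix}Z_1&Z_2\\ Z_2^T&\Tr Z_1\end{bmatrix},\qquad Z_1=Z_1^T\in\R^{n\times n},\quad Z_2\in\R^n.
\end{equation}
Such a matrix is encoded by a weight vector $\theta\in\R^{n(n+3)/2}$, which lists the diagonal entries of $Z_1$, then twice the entries of $Z_1$ above the diagonal, and then the entries of $Z_2$.
This encoding is a linear bijection, and we write $Z(\theta)$, $Z_1(\theta)$ and $Z_2(\theta)$ for the matrix and blocks encoded by $\theta$.
The regressor matrix $H$ is defined by
\begin{equation}\label{regressor}
(H\theta)_i=a\,x_i^TZ_1(\theta)x_i+b\,x_i^TZ_2(\theta)+c\Tr Z_1(\theta),\qquad i=1,\ldots,N.
\end{equation}
In these coordinates the convex training problem of \cite{BP} reads
\begin{equation}\label{sdp}
\begin{split}
p^*=\inf_{\theta^+,\theta^-}\;&\|y-H(\theta^+-\theta^-)\|_2+\beta(t^++t^-)\\
\text{s.t.}\;&Z(\theta^\pm)\succeq0,\quad t^\pm=\Tr Z_1(\theta^\pm),
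\end{split}
\end{equation}
and the relaxation studied in \cite{RYA} reads
\begin{equation}\label{nuclear}
q^*=\inf_\theta\;\|y-H\theta\|_2+\beta\|Z_1(\theta)\|_*.
\end{equation}
If $\lambda$ is the vector of eigenvalues of $Z_1$, then the nuclear norm is $\|Z_1\|_*=\|\lambda\|_1$ and the Frobenius norm satisfies $\|Z_1\|_F=\|\lambda\|_2$.

\begin{remark}
By \cite{BP}, $p^*$ is the smallest training cost of a QNN with sufficiently many neurons.
This fact motivates (\ref{sdp}) but is not used in any proof below.
\end{remark}

\section{Bounds on the Training Penalty}\label{bounds}
For $\gamma\ge0$, the least squares penalty is built from the block diagonal matrix
\begin{equation*}
M_\gamma=\diag\left(I_n,\ \tfrac{1}{\sqrt2}I_{n(n-1)/2},\ \gamma I_n\right).
\end{equation*}
An entry $z$ above the diagonal of $Z_1$ contributes $(2z/\sqrt2)^2=2z^2$ to $\|M_\gamma\theta\|_2^2$, and therefore
\begin{equation}\label{penalty}
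\|M_\gamma\theta\|_2^2=\|Z_1(\theta)\|_F^2+\gamma^2\|Z_2(\theta)\|_2^2.
\end{equation}
The first lemma compares this penalty with the one in (\ref{sdp}).
The second is needed only for tightness when $\beta=0$.

\begin{lemma}\label{lem:minors}
If $Z(\theta)\succeq0$ and $t=\Tr Z_1(\theta)$, then $\|M_\gamma\theta\|_2\le t\sqrt{1+\gamma^2}$.
\end{lemma}
\begin{IEEEproof}
The principal minors of a PSD matrix are nonnegative, so the entries of $Z(\theta)$ satisfy $z_{ii}\ge0$ and $z_{ij}^2\le z_{ii}z_{jj}$.
By (\ref{form}), both $\sum_{i=1}^nz_{ii}$ and $z_{n+1,n+1}$ equal $t$. Hence $t\ge0$ and
\begin{equation}\label{minors}
\|M_\gamma\theta\|_2^2=\sum_{i,j=1}^nz_{ij}^2+\gamma^2\sum_{i=1}^nz_{i,n+1}^2
\le\sum_{i,j=1}^nz_{ii}z_{jj}+\gamma^2\sum_{i=1}^nz_{ii}\,t=(1+\gamma^2)t^2.
\end{equation}
\end{IEEEproof}

\begin{lemma}\label{lem:shift}
Every weight vector can be written as $\theta=\theta^+-\theta^-$ with $Z(\theta^\pm)\succeq0$.
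\end{lemma}
\begin{IEEEproof}
The matrix $D=\diag(I_n,n)$ is positive definite and has the form (\ref{form}).
For large $s$, the matrices $Z(\theta)+sD$ and $sD$ are thus PSD and of the form (\ref{form}), and their difference is $Z(\theta)$.
\end{IEEEproof}

\section{Least Squares Training}\label{ls}
We consider first $\beta=0$ and then general $\beta\ge0$.
Whenever a matrix to be inverted is singular, its inverse is to be read as the Moore--Penrose inverse.

\subsection{Without Regularization}\label{without}
When $\beta=0$, the cost in (\ref{sdp}) depends only on $\theta=\theta^+-\theta^-$, and by Lemma \ref{lem:shift} this vector is unconstrained.
Problems (\ref{sdp}) and (\ref{nuclear}) are then the same ordinary least squares problem, so
\begin{equation}\label{tight}
p^*=q^*=\min_\theta\|y-H\theta\|_2,
\end{equation}
with the minimum attained at $(H^TH)^{-1}H^Ty$.

\subsection{With Regularization}
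For $k\ge0$ and $\gamma\ge0$, define
\begin{align}
J_{k,\gamma}(\theta)&=\|y-H\theta\|_2^2+k\beta^2\|M_\gamma\theta\|_2^2,\\
\theta_*^{k,\gamma}&=(H^TH+k\beta^2M_\gamma^TM_\gamma)^{-1}H^Ty,\label{ridge}\\
\rho(k,\gamma)&=\sqrt{J_{k,\gamma}(\theta_*^{k,\gamma})}.
\end{align}
The three bounds in \cite[Theorem 4.1]{RYA} are $l_b=\rho(1,0)$, $u_b=\sqrt2\,\rho(r,0)$ and $\bar l_b=\rho(1/4,1)$, so that theorem is contained in the following one.

\begin{theorem}\label{main}
For all data, all real $a,b,c$, and all $\beta,k,\gamma\ge0$:
\begin{enumerate}
\item[(i)] The vector $\theta_*^{k,\gamma}$ minimizes $J_{k,\gamma}$. It is the only minimizer if the matrix inverted in (\ref{ridge}) is nonsingular.
\item[(ii)] $\rho(1,0)\le q^*$.
\item[(iii)] $q^*\le\sqrt2\,\rho(r,0)$ if $r=\rank Z_1(\theta_*^{r,0})$, and more generally if $r\ge\rank Z_1(\theta_*^{r,0})$, as is always the case for $r=n$.
\item[(iv)] $\rho(k,\gamma)\le p^*$ if $k(1+\gamma^2)\le1$. In particular, $\rho(1/4,1)\le\rho(1/2,1)\le p^*$.
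\end{enumerate}
The lower bounds in (ii) and (iv) are equalities when $\beta=0$.
\end{theorem}

\begin{IEEEproof}
(i) We have
\begin{equation*}
J_{k,\gamma}(\theta)=\left\|\begin{bmatrix}y\\0\end{bmatrix}-\begin{bmatrix}H\\ \beta\sqrt k\,M_\gamma\end{bmatrix}\theta\right\|_2^2.
\end{equation*}
The minimizers are the solutions of the normal equations $(H^TH+k\beta^2M_\gamma^TM_\gamma)\theta=H^Ty$, and normal equations are always consistent.
This proves (i).
It follows that $\rho$ is nondecreasing in $k$ and that, for every $\theta$,
\begin{equation}\label{basic}
\rho(k,\gamma)\le\sqrt{J_{k,\gamma}(\theta)}\le\|y-H\theta\|_2+\beta\sqrt k\,\|M_\gamma\theta\|_2.
\end{equation}

(ii) By (\ref{penalty}), $\|M_0\theta\|_2=\|Z_1(\theta)\|_F\le\|Z_1(\theta)\|_*$.
Insert this in (\ref{basic}) with $k=1$ and $\gamma=0$, and take the infimum over $\theta$.

(iii) Let $\theta=\theta_*^{r,0}$.
Since $Z_1(\theta)$ has at most $r$ nonzero eigenvalues, the Cauchy--Schwarz inequality gives $\|Z_1(\theta)\|_*\le\sqrt r\,\|M_0\theta\|_2$.
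Using also $u+v\le\sqrt{2(u^2+v^2)}$,
\begin{equation*}
q^*\le\|y-H\theta\|_2+\beta\sqrt r\,\|M_0\theta\|_2\le\sqrt2\,\rho(r,0).
\end{equation*}

(iv) Let $\theta^+,\theta^-$ be feasible for (\ref{sdp}) and let $\theta=\theta^+-\theta^-$.
By the triangle inequality and Lemma \ref{lem:minors},
\begin{equation*}
\sqrt k\,\|M_\gamma\theta\|_2\le\sqrt{k(1+\gamma^2)}\,(t^++t^-)\le t^++t^-.
\end{equation*}
The right side of (\ref{basic}) is therefore at most the cost in (\ref{sdp}), and taking the infimum gives $\rho(k,\gamma)\le p^*$.

Finally, if $\beta=0$ then $\rho(k,\gamma)=\min_\theta\|y-H\theta\|_2$, which equals $p^*$ and $q^*$ by (\ref{tight}).
\end{IEEEproof}

\begin{remark}
The proof bypasses the intermediate results \cite[Theorems 3.3 and 3.4]{RYA}, but they can be recovered.
As noted there, if $Z_1=P-Q$ with $P,Q\succeq0$, then $\|Z_1\|_*\le\|P\|_*+\|Q\|_*=\Tr P+\Tr Q$, with equality for the positive and negative parts of $Z_1$.
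The estimate of the second sum in (\ref{minors}) gives $\|Z_2(\theta^\pm)\|_2\le t^\pm$.
At every feasible point of (\ref{sdp}) we thus have
\begin{equation*}
\max\left\{\|Z_1(\theta)\|_*,\ \|Z_2(\theta)\|_2\right\}\le t^++t^-,\qquad\theta=\theta^+-\theta^-.
\end{equation*}
For any loss, dropping the constraints and using the penalty $\beta\|Z_1\|_*$ or $\frac\beta2(\|Z_1\|_*+\|Z_2\|_2)$ consequently gives a lower bound on the training cost.
By Lemma \ref{lem:shift}, that bound is tight when $\beta=0$.
\end{remark}

\section{An Identification Example}\label{example}
This example shows that the condition $k(1+\gamma^2)\le1$ in Theorem \ref{main} cannot be weakened, even under (\ref{abc}).
Take $n=1$, $a=c=1/2$ and $b=1$.
The system to be identified is the static map $x\mapsto(x+1)^2/2$, measured at $x_1=1$ and $x_2=-1$. Then
\begin{equation*}
\theta=\begin{bmatrix}Z_1\\Z_2\end{bmatrix},\qquad
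H=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad
y=\begin{bmatrix}2\\0\end{bmatrix}=H\begin{bmatrix}1\\1\end{bmatrix}.
\end{equation*}
The point $\theta^+=[1~~1]^T$, $\theta^-=0$ is feasible for (\ref{sdp}) and fits the data exactly, so $p^*\le\beta$.
Since $H^TH=2I$,
\begin{equation*}
J_{k,\gamma}(\theta)=2(1-Z_1)^2+k\beta^2Z_1^2+2(1-Z_2)^2+k\gamma^2\beta^2Z_2^2,
\end{equation*}
and minimizing over each variable gives
\begin{equation*}
\rho(k,\gamma)^2=\frac{2k\beta^2}{2+k\beta^2}+\frac{2k\gamma^2\beta^2}{2+k\gamma^2\beta^2}.
\end{equation*}
Hence $\rho(k,\gamma)/\beta\to\sqrt{k(1+\gamma^2)}$ as $\beta\to0^+$.
If $k(1+\gamma^2)>1$, then $\rho(k,\gamma)>\beta\ge p^*$ for all small $\beta>0$, and the lower bound fails.
For $\gamma=1$, the largest constant that is valid for all data and all $\beta$ is therefore $k=1/2$.

\section{Conclusions}
This paper gave a short proof of the regularized least squares bounds of \cite{RYA}.
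The lower bound on the training cost uses the semidefinite constraints only through their principal minors of orders one and two, and its tightness for $\beta=0$ uses only one positive definite matrix of the form (\ref{form}).
Neither step involves the activation coefficients.
The resulting bound $\rho(k,\gamma)\le p^*$ holds for all training problems if and only if $k(1+\gamma^2)\le1$.

\begin{thebibliography}{9}
\bibitem{BP}
B.~Bartan and M.~Pilanci, ``Neural spectrahedra and semidefinite lifts: global convex optimization of degree-two polynomial activation neural networks in polynomial-time,'' \emph{Mathematical Programming}, pp.~737--769, 2025, doi:10.1007/s10107-024-02153-5. Preprint arXiv:2101.02429, 2021.

\bibitem{R23}
L.~Rodrigues, work on least squares training of two-layer quadratic neural networks without regularization, 2023, as reported in \cite[Lemma 2]{YR} and \cite{RYA}.

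\bibitem{YR}
Z.~Yetman Van Egmond and L.~Rodrigues, ``Least squares training of quadratic convolutional neural networks with applications to system theory,'' arXiv:2411.08267, 2024.

\bibitem{RYA}
L.~Rodrigues, Z.~Yetman Van Egmond, and M.~R.~Amiri Fard, ``Regularized least squares training of quadratic neural networks with applications to system identification,'' arXiv:2609.17654, 2026.

\bibitem{HJ}
R.~A.~Horn and C.~R.~Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.
\end{thebibliography}
\end{document}
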